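\documentclass{amsart}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Approximation of sequentially ordered models]
{On the approximation of sequentially ordered hidden Markov models by standard ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sequentially ordered hidden Markov model numbers its states as they appear. We ask which such models are limits of standard finite-state models, and how many states an approximation needs. Models are compared through the law of their ordered labels. The limits are exactly the ordered versions of Markov chains on standard Borel spaces, and they are characterised by complete monotonicity under erasure of excursions. At most $T+1$ states appear by time $T$. Yet, even with a free choice of prior, matching a limit up to time $T$ within total variation $\eps$ takes $\exp\{\Theta(T\log(1/\eps))\}$ states in the worst case, for $T$ large and $\eps\le T^{-2}$. For fixed $\eps$, the worst case lies between $\exp(c\sqrt T)$ and $\exp(CT\log T)$. Finally, using the refutation of the Aldous--Lyons conjecture, we show that some reversible models are not limits of finite reversible ones, and that for those which are, the number of states needed has no computable bound.
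\end{abstract}

\maketitle

In a standard hidden Markov model, the observations are conditionally independent given a Markov chain $(s_t)$ on $\{1,\ldots,K\}$, with
\[
y_t|\{s_t=k\}\sim f(y_t|\xi_k),\qquad \PP(s_0=k)=\vartheta_k,\qquad \PP(s_{t+1}=l|s_t=k)=q_{kl}.
\]
We allow any prior for $\vartheta$ and $Q=(q_{kl})$. The $\xi_k$ are taken to be i.i.d.\ a priori, and independent of $(\vartheta,Q)$.

The \emph{pattern} of a sequence is obtained by numbering its values in order of appearance; for instance $(5,2,5,9)$ has pattern $(1,2,1,3)$. \citet{Chopin2007} proposed to model the pattern $(z_t)$ directly. We call \emph{sequentially ordered model} any model of the form
\[
y_t|\{z_t=k\}\sim f(y_t|\overline\xi_k),\qquad z_0=1,\qquad z_{t+1}\le m_t+1,\qquad m_t=\max_{u\le t}z_u,
\]
where the $\overline\xi_k$ are i.i.d.\ like the $\xi_k$ and independent of $(z_t)$. Such a model is specified by the law of $(z_t)$, and $m_t$ need not be bounded.

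Write $d_T$ for the total variation distance between two laws of $z_{0:T}=(z_0,\ldots,z_T)$. This is also the distance between the joint laws of $(z_{0:T},\overline\xi_{1:m_T},y_{0:T})$, so it measures how far two models are from Bayesian equivalence. Let $\mathcal S_K$ be the set of pattern laws of standard models with $K$ states. Let $\mathcal S$ be the closure of $\bigcup_K\mathcal S_K$ for convergence in every $d_T$.

\citet{Chopin2008} considered one ordered model. From state $k$ it moves to $l\le m_t$ with probability $\overline q_{kl}$, and otherwise to a new state. That note argues that this model re-parametrises a standard one, with the same prior. Membership of $\mathcal S$ is in fact more delicate. The patterns $(1,2,1,2,1,3,1)$ and $(1,2,1,3,1,3,1)$ are equally likely under every law in $\mathcal S$, because one arises from the other by reordering the excursions from the first state. In that ordered model, with $K=3$ and independent uniform rows, their probabilities are proportional to
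\[
\EE[(\overline q_{12}+\overline q_{13})\overline q_{12}\overline q_{13}]=\tfrac1{15}
\qquad\text{and}\qquad
\EE[(\overline q_{12}+\overline q_{13})\overline q_{13}^2]=\tfrac2{15}.
\]
So the equivalence does not hold as stated there. This raises two general questions. Which ordered models can be matched by standard ones? And with how many states?

For mixture models, where $(s_t)$ is i.i.d., the answers are classical. The limits are the paintbox partitions of \citet{Kingman1978}, and $O(T^2/\eps)$ states give accuracy $\eps$, by the birthday bound \citep{Freedman1977}. For Markov chains, the closest results we know concern labelled states. \citet{DF1980} showed that a recurrent process on a countable set is a mixture of Markov chains if and only if it is Markov exchangeable. Related characterisations are given by \citet{Fortini2002} and \citet{Kallenberg2005}. A limit of patterns, however, may be neither recurrent nor carried by a countable state space. Finite approximations are commonly used for particular priors, such as the hierarchical Dirichlet process \citep{Teh2006,Fox2011}. We know of no earlier bound, upper or lower, for the whole of $\mathcal S$.

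Section 1 characterises $\mathcal S$. Section 2 shows that the number of states needed is exponential rather than polynomial, and finds the order of its logarithm when $\eps\le T^{-2}$. Section 3 shows that, under a reversibility constraint, no computable number of states suffices. Section 4 returns to the comparison of Bayesian and Frequentist re-parametrisation.

\section{Limiting equivalence}

From now on a Markov chain is time-homogeneous, has values in a standard Borel space, and has an arbitrary initial law. We write $q(a,b)$ and $q^{(l)}(a,b)$ for the probabilities of moving from $a$ exactly to $b$ in one step and in $l$ steps.

Let $x=(x_0,x_1,\ldots)$ be a sequence. Its \emph{excursion} at time $t$ is the word $x_{t+1:u}$, where $u$ is the first time after $t$ with $x_u=x_t$, if there is one. Let $e_tx$ be the sequence left when this word is erased. For a finitely supported sequence $k=(k_0,k_1,\ldots)$ of non-negative integers, let
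\[
e^k=\cdots e_2^{k_2}e_1^{k_1}e_0^{k_0}.
\]
Thus $e^kx=x'$ means that $x$ is obtained from $x'$ by inserting, after each letter $x'_t$, exactly $k_t$ excursions from that letter. We denote them by $\omega_{t,1},\ldots,\omega_{t,k_t}$. Events and expectations involving $e^kx$ are always restricted to the set where these erasures are possible.

\medskip
\textbf{Condition 1.} For every $n$ and every pattern $w$ of length $n+1$, the function
\[
g_w(k_0,\ldots,k_n)=\PP\{(e^kz)_{0:n}\text{ has pattern }w\}
\]
is completely monotone. That is, $\prod_t(-\nabla_t)^{j_t}g_w\ge0$ for all $j_0,\ldots,j_n\ge0$, where $\nabla_t$ is the forward difference in $k_t$.
\medskip

By \citet{HS1933}, this holds if and only if $g_w(k)=\int r^k\mu_w(dr)$ for a finite measure $\mu_w$ on $[0,1]^{n+1}$, which is then unique. Here $r^k=\prod_tr_t^{k_t}$.

\begin{theorem}\label{th:limit}
For a sequentially ordered model, the following are equivalent:
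\begin{enumerate}
\item[(a)] the law of $(z_t)$ belongs to $\mathcal S$;
\item[(b)] $(z_t)$ is distributed as the pattern of a Markov chain;
\item[(c)] Condition 1 holds.
\end{enumerate}
\end{theorem}

Condition 1 assumes neither recurrence nor exchangeability. Invariance under reordering of excursions would not be enough. The deterministic pattern $(1,1,2,2,3,3,\ldots)$ has that invariance, but $g_{(1)}=(1,1,0,0,\ldots)$ is not completely monotone.

One observation is used throughout the paper. Given a path $s_{0:n}$, run an independent copy of the chain from $s_t$ for $l$ steps. A \emph{loop weight} is the conditional probability that this run ends at $s_t$ and has prescribed ties with $s_{0:n}$. Examples are $q(s_t,s_t)$ and $q(s_t,s_u)q(s_u,s_t)$.

\begin{lemma}\label{lem:loops}
If $\rho_1,\ldots,\rho_m$ are loop weights, of lengths $l_1,\ldots,l_m$, then
\[
\EE[\rho_1\cdots\rho_m;\ z_{0:n}=w]
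\]
is the probability that the chain begins with a path of pattern $w$ into which the corresponding $m$ loops have been inserted. This event is determined by $z_{0:n+l_1+\cdots+l_m}$, in a way that does not depend on the chain.
\end{lemma}

\begin{proof}
After each inserted loop the chain is back where that loop began. By the Markov property, the joint law of the path and the loops is therefore the law of $s_{0:n}$ times the laws of independent runs from the points of insertion, each restricted to the event that it returns.
\end{proof}

\begin{proof}[Proof that (a) implies (c)]
Let $g_w^L$ be defined like $g_w$, with the added requirement that the erased excursions have length at most $L$. For a Markov chain, Lemma~\ref{lem:loops} gives
\[
g_w^L(k)=\EE\Big[\prod_tr_L(s_t)^{k_t};\ z_{0:n}=w\Big],
\]
where $r_L(a)$ is the probability of returning to $a$ within $L$ steps. So $g_w^L$ is completely monotone. Each of its values depends on finitely many coordinates of $z$, so this property passes to mixtures and to limits. Finally let $L\to\infty$.
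\end{proof}

\begin{proof}[Proof that (b) implies (a)]
Write the chain as $s_{t+1}=\Phi(s_t,U_{t+1})$, with $\Phi$ measurable and the $U_t$ independent and uniform. Fix $T$ and $N\ge2$. Draw $s_0$ and $U_1,\ldots,U_N$. Given these, consider the chain that starts at $s_0$ and moves from $a$ to $\Phi(a,U_I)$, where $I$ is drawn uniformly from $\{1,\ldots,N\}$ at each step. It can reach at most $2N^T$ states in $T$ steps, so up to time $T$ it agrees with a chain having that many states.

When the $T$ indices are distinct, the unconditional law of its path is that of $s_{0:T}$. Hence the law of $(z_t)$ is within
\begin{equation}\label{eq:birthday}
T^2/(2N)
\end{equation}
of $\mathcal S_{2N^T}$ for $d_T$. Let $T\to\infty$ with $N=T^3$.
\end{proof}

\begin{proof}[Proof that (c) implies (b)]
We attach to each time a return probability, then an excursion law, and finally a state.

\emph{Step 1: return probabilities.} The measure $\mu_w$ has mass $\PP(z_{0:n}=w)$. By uniqueness, the measures $\mu_w$ are consistent as $n$ grows. So they define a joint law for $z$ and a sequence $r=(r_t)$ in $[0,1]$. Independently, give the states i.i.d.\ uniform labels in $[0,1]$, and let $x_t$ be the label of $z_t$. The labels that survive an erasure are still i.i.d. Therefore
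\begin{equation}\label{eq:mom}
\PP(e^kx\in A)=\EE[r^k;\ x\in A]
\end{equation}
for all $k$ and all cylinder sets $A$, hence for all Borel sets $A$.

Let erasures act on $\tilde x=(x_t,r_t)_{t\ge0}$ by deleting the coordinates that they delete from $x$. We claim that
\begin{equation}\label{eq:erase}
\PP(e_t\tilde x\in\cdot)=\EE[r_t;\ \tilde x\in\cdot].
\end{equation}
It suffices to test this against the functions $\ind_A(x)r^k$. Let $B_j$ be the set of sequences whose excursion at $t$ has length $j$. Let $k'$ be $k$ with $j$ zeros inserted after $k_t$, and let $1_t$ be the $t$-th unit vector. By \eqref{eq:mom}, the contribution of $B_j$ to the left side is
\begin{align*}
\EE[r^{k'};\ x\in B_j,\ e_tx\in A]&=\PP(e^{k'}x\in B_j\cap e_t^{-1}A)\\
&=\PP(e^{k+1_t}x\in A,\ \omega_{t,k_t+1}\text{ has length }j).
\end{align*}
Summing over $j$ gives $\EE[r_tr^k;x\in A]$, which proves \eqref{eq:erase}.

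Next let $u$ be the first return to $x_t$ after time $t$. Applying \eqref{eq:mom} on each $B_j$ shows that $\EE[r_t^ar_u^b;u<\infty]$ is the probability of at least $a+b+1$ returns. This depends only on $a+b$, so $\EE[(r_t-r_u)^2;u<\infty]=0$. Hence, almost surely,
\begin{equation}\label{eq:same}
x_t=x_u\quad\Longrightarrow\quad r_t=r_u\qquad\text{for all }t,u.
\end{equation}

\emph{Step 2: excursion laws.} Let $\nu_k$ be the sub-probability law of the pair formed by $e^k\tilde x$ and the erased words $(\omega_{t,i})$ of $x$. We claim that deleting any one word $\omega_{t,i}$, $i\le k_t+1$, from $\nu_{k+1_t}$ leaves the measure $r_t\nu_k$. Here $r_t$ is read from the first component.

Indeed, that word is the excursion at some stopping time $u$ of $x$. Decomposing $\tilde x$ according to $k+1_t$ and dropping the word is the same as decomposing $e_u\tilde x$ according to $k$. The event $\{u=v\}$ depends only on $x_{0:v}$, which $e_v$ does not change. Applying \eqref{eq:erase} on each such event produces the factor $r_u$. By \eqref{eq:same}, this is the mark of the $t$-th surviving letter, as claimed.

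It follows that $\nu_k=r^k\,\PP(d\tilde x)\,M_k(\tilde x,\cdot)$ for some probability kernels $M_k$. For almost every $\tilde x$, those $M_k$ with $r^k>0$ are consistent under deletion of any word. They therefore define an infinite array of words, with one row for each $t$. Rows with $r_t=0$ are filled with a fixed dummy word. The joint law of $\tilde x$ and this array is unchanged when a term is deleted from a row.

By the theorem of \citet{RN1957}, a sequence whose law is invariant under deletion of terms is conditionally i.i.d. Apply it to each row, given $\tilde x$ and the other rows. If $\lambda_t$ is the limit of the empirical measures of row $t$, then given $\tilde x$ and $(\lambda_t)$ all entries are independent, and those of row $t$ have law $\lambda_t$. With $\Lambda_t=r_t\lambda_t$ we obtain
\begin{equation}\label{eq:Lambda}
\text{law of }\big(e^kx,(\omega_{t,i})\big)=\EE\Big[\delta_x\otimes\bigotimes_t\Lambda_t^{\otimes k_t}\Big].
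\end{equation}

\emph{Step 3: loops carry no further information.} Put $v_t=(x_t,\Lambda_t)$. Call \emph{monomial} in $v_{a:b}$ a function of the form
\[
g(x_{a:b})\prod_{u=a}^b\prod_{i=1}^{k_u}\Lambda_u(f_{u,i}),
\]
where $g$ and the $f_{u,i}$ are measurable with values in $[0,1]$. Monomials are closed under products and generate the $\sigma$-field of $v_{a:b}$.

Fix $t$ and $j\ge1$, and let $R=\{x_{t+j}=x_t\}$. For each monomial $G$ in $v_{t+1:t+j}$, we claim there is a function $\gamma\ge0$ such that
\begin{equation}\label{eq:cut}
\EE[F(v_{0:t})\,G\,H(v_{t+j+1},\ldots);\ R]=\EE[F(v_{0:t})\,\gamma(\Lambda_t)\,H(v_{t+1},\ldots)]
\end{equation}
for all bounded measurable $F$ and $H$.

First let $F$ and $H$ be monomials, and let $k$ collect the exponents of $F$, $G$ and $H$. By \eqref{eq:Lambda}, the left side is an expectation over $x$, decomposed according to $k$. Consider the stretch of $x$ made of the surviving letters numbered $t+1,\ldots,t+j$ together with their excursions. Because of $R$, it ends with the value of the $t$-th surviving letter. So it is, in a unique way, a concatenation of some number $m\ge1$ of excursions from that letter.

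Conversely, the concatenation of $m$ words can be read in at most one way as $j$ letters followed respectively by $k_{t+1},\ldots,k_{t+j}$ excursions. Let $G_m$ be the product $g\prod f_{u,i}$ defining $G$, evaluated on that reading, and let $G_m=0$ if there is no such reading. The left side of \eqref{eq:cut} is then a sum over $m$ of expectations in which $k_t+m$ excursions are erased at time $t$, the last $m$ being weighted by $G_m$. Applying \eqref{eq:Lambda} to each term gives \eqref{eq:cut}, with
\[
\gamma(\Lambda)=\sum_{m\ge1}\Lambda^{\otimes m}(G_m).
\]
Taking $F=H=1$ shows that $\gamma(\Lambda_t)$ is integrable. The monotone class theorem then extends \eqref{eq:cut} to all bounded $F$ and $H$.

Let $\kappa_t$ be the conditional law of $(v_{t+1},v_{t+2},\ldots)$ given $v_{0:t}$. Use \eqref{eq:cut} for the pair $(F,H)$ and then for the pair $(F\kappa_t(H),1)$:
\[
\EE[FG\,\kappa_{t+j}(H);R]=\EE[F\gamma(\Lambda_t)\kappa_t(H)]=\EE[FG\,\kappa_t(H);R].
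\]
As $F$, $G$ and $H$ are arbitrary, $\kappa_{t+j}=\kappa_t$ almost surely on $R$.

\emph{Step 4: the chain.} Let $s_t=(x_t,\kappa_t)$. This is a version of the prediction process of \citet{Knight1975}. Choose a jointly measurable $\Psi$ such that $\Psi(\kappa,\cdot)$ is the conditional law, under $\kappa$, of the later coordinates given the first. Then $\kappa_{t+1}=\Psi(\kappa_t,v_{t+1})$ almost surely. Moreover the law of $v_{t+1}$ given $v_{0:t}$ is the first marginal of $\kappa_t$. So $(s_t)$ is a homogeneous Markov chain on a standard Borel space. By Step 3, $s_t=s_u$ if and only if $x_t=x_u$, so its pattern is $(z_t)$.
\end{proof}

\section{Approximate equivalence}

Let $K(T,\eps)$ be the smallest $K$ such that every law in $\mathcal S$ is within $\eps$ of some law in $\mathcal S_K$, for the distance $d_T$.

\begin{theorem}\label{th:size}
There is an absolute constant $c>0$ such that, for $T\ge14$ and $0<\eps<1$,
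\[
cT\log\frac{c}{T\eps}\ \le\ \log K(T,\eps)\ \le\ T\log\frac{8T^3}{\eps}.
\]
The upper bound can be achieved with a single value of $(\vartheta,Q)$. In particular, $\log K(T,\eps)$ is of exact order $T\log(1/\eps)$ when $T$ is large and $\eps\le T^{-2}$. Moreover, for each fixed $\eps<1$,
\[
\liminf_{T\to\infty}T^{-1/2}\log K(T,\eps)>0.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
By Theorem~\ref{th:limit} we may apply \eqref{eq:birthday}, with $N=\lceil T^2/\eps\rceil$. There are at most $(T+1)!$ patterns of length $T+1$. By Carath\'eodory's theorem, the approximating law of $z_{0:T}$ is a mixture of at most $(T+1)!$ chains with at most $2N^T$ states each. Their disjoint union, with a random initial state, is a single chain with at most $2(T+1)!\,N^T\le(8T^3/\eps)^T$ states.
\end{proof}

For the lower bounds we use a chain that fills a stack with fresh symbols and then empties it. Fix $n\ge2$. The states are a root $o$, descending states $a(u_{0:j})$ for $0\le j\le n$, and ascending states $b(u_{0:j})$ for $0\le j<n$, with all $u_i\in[0,1]$. The moves are:
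\begin{itemize}
\item from $o$ to $a(u_0)$, and from $a(u_{0:j})$ to $a(u_{0:j+1})$ if $j<n$, the new coordinate being uniform;
\item from $a(u_{0:n})$ to $b(u_{0:n-1})$;
\item from $b(u_{0:j})$ back to $a(u_{0:j})$ with probability $1/n$, and otherwise to $b(u_{0:j-1})$, or to $o$ if $j=0$.
\end{itemize}
Write $\PP^*$ and $\EE^*$ for this chain, started for now at a state $a(u_0)$. Its rare backward moves reveal that each symbol was drawn afresh, and also that it was remembered. We show that any chain with nearly the same pattern law must do both.

For an arbitrary chain and $0\le j<n$, define two loop weights:
\begin{align*}
\rho_j&=q(s_{2n-j},s_j)\,q^{(2n-2j)}(s_j,s_{2n-j}),\\
\chi_j&=q(s_{2n-j},s_j)\,q(s_j,s_{j+1})\,q^{(2n-2j-1)}(s_{j+1},s_{2n-j}).
\end{align*}
Let $D$ be the event that $s_0,\ldots,s_{2n}$ are distinct. Then $\PP^*(D)=(1-1/n)^{n-1}>1/3$. Under $\PP^*$, on $D$, we have $\chi_j=0$ and
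\[
\rho_j=\rho_j^*:=\frac1n\Big(1-\frac1n\Big)^{n-j-1}\in\Big[\frac1{3n},\frac1n\Big].
\]

By Lemma~\ref{lem:loops}, there are events $A_j$, $A_j'$ and $A_j''$, determined by $z_{0:6n+2}$, whose probabilities under any chain are $\EE[\rho_j;D]$, $\EE[\rho_j^2;D]$ and $\EE[\chi_j;D]$. On each of them the first repeated state occurs at time $2n-j+1$. So events with different values of $j$ are disjoint. Hence the statistic
\[
\psi=\sum_{j=0}^{n-1}\big\{\ind_{A_j'}-2\rho_j^*\ind_{A_j}+(\rho_j^*)^2\ind_D+\ind_{A_j''}\big\}
\]
satisfies $-2/n\le\psi\le5/2$, and for any chain
\begin{equation}\label{eq:psi}
\EE\psi=\EE\Big[\sum_{j=0}^{n-1}\{(\rho_j-\rho_j^*)^2+\chi_j\};\ D\Big].
\end{equation}
For $0<\eta\le1/(12n)$, put $\phi=\eta\ind_D-24\psi$. Then
\begin{equation}\label{eq:phi}
-60\le\phi\le49/n,\qquad\EE^*\phi\ge\eta/3.
\end{equation}

\begin{lemma}\label{lem:info}
If $K\le\{\tfrac12(6n\eta)^{-1/6}\}^{n-1}$, then $\EE\phi\le\eta/6$ for every $K$-state chain, whatever its initial law.
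\end{lemma}

\begin{proof}
Let $I_j$ be the mutual information between $s_{0:j}$ and $s_{2n-j:2n}$. These blocks are independent given $s_n$, so $I_{n-1}\le\log K$. The chain rule and the Markov property give $I_{j+1}\ge I_j+J_j$, where
\[
J_j=I(s_{j+1};s_{2n-j-1}\mid s_j,s_{2n-j}).
\]
Hence $\sum_{j=0}^{n-2}J_j\le\log K$.

Let $p_j$ be the conditional probability of the realised value of $s_{j+1}$, given $s_j$ and $s_{2n-j}$. Then $\chi_j=\rho_jp_j$. Consider the event
\[
E_j=\{q(s_{2n-j-1},s_{j+1})\ge1/(6n),\ p_j\le\eta\}.
\]
A row of $Q$ has at most $6n$ entries of size $1/(6n)$ or more. So $E_j$ would have probability at most $6n\eta$ if $s_{j+1}$ and $s_{2n-j-1}$ were drawn independently from their conditional laws. Now $J_j$ is the Kullback--Leibler divergence of the true law from that independent law. Passing to the indicator of $E_j$, and writing $L=-\log(6n\eta)>0$, we get
\[
J_j\ge L\,\PP(E_j)-\log2.
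\]

Since $\rho_{j+1}\le q(s_{2n-j-1},s_{j+1})$, the event $E_j$ can fail only if $\rho_{j+1}<1/(6n)$, or $\rho_j<1/(6n)$, or $\chi_j>\eta/(6n)$. By \eqref{eq:psi} and Markov's inequality,
\[
\sum_{j=0}^{n-2}\PP(E_j)\ge(n-1)\PP(D)-\Big(72n^2+\frac{6n}\eta\Big)\EE\psi\ge\frac{n-1}{\eta}\,\EE\phi.
\]
The last step uses $72n^2\le6n/\eta$ and $n\le2(n-1)$. Combining these bounds,
\[
\EE\phi\le\frac\eta L\Big(\log2+\frac{\log K}{n-1}\Big)\le\frac\eta6.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
The pattern law of the stack chain belongs to $\mathcal S$, by Theorem~\ref{th:limit}. Take $n=\lfloor(T-2)/6\rfloor$. We may assume $T\eps<c$, since otherwise the first bound is trivial. For $c$ small we can then take $\eta=600\eps$.

The conclusion of Lemma~\ref{lem:info} is linear in the law, so it holds under any prior. By \eqref{eq:phi}, the range of $\phi$ has length at most $85$. For $K$ as in the lemma, the distance from $\PP^*$ to $\mathcal S_K$ is thus at least $\eta/510>\eps$. Therefore
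\[
K(T,\eps)>\{\tfrac12(3600n\eps)^{-1/6}\}^{n-1},
\]
which gives the first bound.

For fixed $\eps$ we repeat the test along the path. Take $\eta=4^{-6}/(6n)$, so that Lemma~\ref{lem:info} applies when $K\le2^{n-1}$. By \eqref{eq:phi},
\[
\phi^2\le60|\phi|\le60(98/n-\phi).
\]
We use $e^v\le1+v+v^2$ for $|v|\le1$, and the fact that $n\eta$ is an absolute constant. For a small absolute $\lambda>0$, and for every chain with at most $2^{n-1}$ states, this gives
\begin{equation}\label{eq:exp}
\EE e^{\lambda\phi}\le e^{\lambda\eta/5},\qquad\EE^*e^{-\lambda\phi}\le e^{-3\lambda\eta/10}.
\end{equation}

Now start the stack chain at $o$. Define stopping times by $\tau_1=1$ and
\[
\tau_{i+1}=1+\min\{t\ge\tau_i+6n+2:\ z_t=1\}.
\]
Let $\phi_i$ be $\phi$ evaluated on the pattern of the chain from time $\tau_i$ onwards. The event
\[
B=\{\tau_{R+1}\le T,\ \phi_1+\cdots+\phi_R\ge R\eta/4\}
\]
is determined by $z_{0:T}$. By \eqref{eq:exp} and the strong Markov property, $\PP(B)\le e^{-\lambda\eta R/20}$ under every law in $\mathcal S_{2^{n-1}}$, while
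\[
\PP^*(B)\ge1-e^{-\lambda\eta R/20}-\PP^*(\tau_{R+1}>T).
\]
Between two visits to $o$, the stack chain visits each descending or ascending level at least once, and at most $(1-1/n)^{-n}\le4$ times on average. So the mean time to reach $o$ from any state is $O(n)$, and $\EE^*\tau_{R+1}=O(Rn)$.

Choose $n=\lfloor\sqrt T/M\rfloor$ and $R=Mn$, where $M$ is a large integer depending only on $\eps$. Then $\PP^*(B)-\PP(B)>\eps$, so $K(T,\eps)>2^{n-1}$ for large $T$.
\end{proof}

\section{Reversible equivalence}

Call a chain reversible if $(s_0,s_1)$ and $(s_1,s_0)$ have the same law. For a finite chain this means $\vartheta_kq_{kl}=\vartheta_lq_{lk}$. Nonparametric priors for reversible chains have been proposed by \citet{Bacallado2013} and \citet{Palla2014}.

Define $\mathcal R_K$, $\mathcal R$ and $K_{\rm rev}(T,\eps)$ in the same way as $\mathcal S_K$, $\mathcal S$ and $K(T,\eps)$, using only priors carried by reversible chains. Thus $K_{\rm rev}$ concerns only those laws that are limits of finite reversible models. It is finite, because the set of laws of $z_{0:T}$ is totally bounded.

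\begin{theorem}\label{th:rev}
\begin{enumerate}
\item[(a)] Some reversible Markov chain has a pattern law outside $\mathcal R$. Hence, for some $T$ and $\eps>0$, it is at distance $d_T\ge\eps$ from every reversible standard model, whatever the number of states and the prior.
\item[(b)] No algorithm takes $T$, a rational-valued function $\phi$ of $z_{0:T}$ and a rational $\eps>0$, and returns $\sup_{\mathcal R}\EE\phi$ within $\eps$.
\item[(c)] The function $T\mapsto K_{\rm rev}(T,1/T)$ has no computable upper bound.
\end{enumerate}
\end{theorem}

We first state the results that we borrow. Let $\Gamma$ be the free group on $g_1,\ldots,g_d$. An \emph{invariant random subgroup} is a random subgroup $H$ of $\Gamma$ whose law $\mu$ is invariant under conjugation. Such laws converge when the laws of $H\cap B$ converge for every finite $B\subset\Gamma$. The law $\mu$ is \emph{co-sofic} if it lies in the closed convex hull of the laws of stabilisers of uniform points in finite $\Gamma$-sets. A \emph{test} is a rational-valued function of $H\cap B$, for some finite $B$. Its \emph{sofic value} is the supremum of its mean over co-sofic laws.

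\medskip
\textbf{Fact 1} \citep{AGV2014}. Every invariant random subgroup is distributed as the stabiliser of a random point, for some measure-preserving action of $\Gamma$ on a standard probability space.

\textbf{Fact 2} \citep{BCLV2024,BCV2025}. No algorithm approximates to arbitrary prescribed precision the sofic value of a given test, $d$ being part of the input. For some $d$, there is an invariant random subgroup that is not co-sofic.
\medskip

Fact 2 is the negative solution of the Aldous--Lyons conjecture. It concerns permutations of a set with uniform weights. A reversible chain can have arbitrary weights, and we see only its pattern. Our task is to recover permutations from that pattern.

Call $0,\ldots,d+1$ \emph{types}. Fix a symmetric stochastic matrix $(c_{ij})$ on the types, with positive rational entries and distinct diagonal entries. For example, take $c_{ij}=(i+j)/M$ for $i\ne j$, with $M$ a large integer. Put $g_{i,i+1}=g_i$ and $g_{i+1,i}=g_i^{-1}$ for $1\le i\le d$, and let all other $g_{ij}$ be the identity.

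Given $\mu$, take a right action on a probability space $X$ as in Fact 1. Consider the chain that moves from $(x,i)$ to $(xg_{ij},j)$ with probability $c_{ij}$. Start it from a random point $x_0$ of $X$ and an independent uniform type. This chain is reversible. If $i_t$ is its type at time $t$ and $h_t=g_{i_0i_1}\cdots g_{i_{t-1}i_t}$, then
\[
s_t=s_u\quad\Longleftrightarrow\quad i_t=i_u\text{ and }h_uh_t^{-1}\text{ fixes }x_0.
\]
So its pattern law $P_\mu$ depends only on $\mu$. Each $P_\mu(z_{0:T}=w)$ is a computable rational combination of finitely many cylinder probabilities of $\mu$.

\begin{lemma}\label{lem:sofic}
$P_\mu\in\mathcal R$ if and only if $\mu$ is co-sofic.
\end{lemma}

\begin{proof}
A finite action gives a finite reversible chain, and $\mu\mapsto P_\mu$ is affine and continuous. This proves the `if' part.

Conversely, suppose $P_\mu\in\mathcal R$. A disjoint union of reversible chains is reversible. So, by Carath\'eodory's theorem, $P_\mu$ is a limit of pattern laws of single finite reversible chains. All limits below are taken along such a sequence. We discard states with $\vartheta(a)=0$.

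\emph{Step 1: types.} The quantities
\[
\alpha_t=q(s_t,s_t),\qquad\beta_t=q(s_t,s_{t+1})q(s_{t+1},s_t)
\]
are loop weights. By Lemma~\ref{lem:loops} and the method of moments, $(z_t,\alpha_t,\beta_t)_{t\le T}$ converges in law for every $T$. In the limiting chain, $\alpha_t=c_{i_ti_t}$ and $\beta_t=c_{i_ti_{t+1}}^2$.

Give each state $a$ of the finite chain the type $i$ for which $c_{ii}$ is nearest to $q(a,a)$, and write $i_t$ for the type of $s_t$. Then the joint law of the pattern and the types converges to that of the limiting chain. Also $\beta_0-c_{i_0i_1}^2\to0$ in probability.

\emph{Step 2: $\vartheta$ is locally flat.} By reversibility,
\[
\EE q(s_0,s_1)=\EE q(s_1,s_0)=\PP(s_2=s_0).
\]
This converges to $\sum_{i,j}c_{ij}^2/(d+2)$. By Step 1, $\EE\sqrt{\beta_0}$ has the same limit. Hence
\[
\EE\Big[\big\{\sqrt{q(s_0,s_1)}-\sqrt{q(s_1,s_0)}\big\}^2\Big]\to0.
\]
Both transition probabilities are therefore close to $c_{i_0i_1}$. In probability,
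\begin{equation}\label{eq:flat}
\frac{q(s_0,s_1)}{c_{i_0i_1}}\to1,\qquad\frac{\vartheta(s_1)}{\vartheta(s_0)}=\frac{q(s_0,s_1)}{q(s_1,s_0)}\to1.
\end{equation}

\emph{Step 3: the types determine the moves.} Let $N_j(a)$ be a state of type $j$ that maximises $q(a,\cdot)$ among states of that type. Let $Q_j(a)$ be the total probability of moving from $a$ to type $j$. Given $s_1$, the states $s_0$ and $s_2$ are independent with law $q(s_1,\cdot)$. So
\[
\PP(i_2=i_0,\ s_2\ne s_0)\ge\EE\sum_j\{Q_j(s_1)-q(s_1,N_j(s_1))\}^2.
\]
The left side vanishes for the limiting chain, so it tends to zero. Using reversibility again, with probability tending to one,
\begin{equation}\label{eq:det}
s_{t+1}=N_{i_{t+1}}(s_t)\quad\text{and}\quad s_t=N_{i_t}(s_{t+1}).
\end{equation}

Let $\pi$ be $\vartheta$ conditioned on type $0$. Fix a type sequence $(0,j_1,\ldots,j_T)$. We compare two laws: that of $s_{0:T}$ given this type sequence, and that of
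\begin{equation}\label{eq:path}
\big(a,\ N_{j_1}(a),\ N_{j_2}(N_{j_1}(a)),\ \ldots\big),\qquad a\sim\pi.
\end{equation}
The type sequence has probability $\{1+o(1)\}\,c_{0j_1}\cdots c_{j_{T-1}j_T}/(d+2)$. By \eqref{eq:flat} and \eqref{eq:det}, outside a set of vanishing conditional probability, each path has the form \eqref{eq:path} and has conditional probability at most $\{1+o(1)\}\pi(a)$, uniformly in $a$. So the total variation distance between the two laws tends to zero.

\emph{Step 4: permutations.} On the states of type $0$, define
\[
\gamma_i=N_0\circ N_{i+1}\circ N_i,\qquad\gamma_i^-=N_0\circ N_i\circ N_{i+1},\qquad1\le i\le d.
\]
These maps imitate $g_i$ and $g_i^{-1}$. For a word $w$ in the generators and their inverses, let $\gamma_w$ apply the corresponding maps from left to right. For $a\sim\pi$ and fixed words, Steps 1 to 3 give three properties.
\begin{enumerate}
\item[(i)] $\pi(\gamma_wa)/\pi(a)\to1$ in probability.
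\item[(ii)] With probability tending to one, each move made in computing $\gamma_wa$ is undone by the map of the inverse letter.
\item[(iii)] The joint law of the events $\{\gamma_{w_l}a=a\}$, $l\le m$, converges to that of the events $\{w_l\in H\}$, where $H\sim\mu$.
\end{enumerate}
For (iii), follow the type sequence of the unreduced word $w_1w_1^{-1}\cdots w_mw_m^{-1}$ and read these events from the pattern.

We finish with a level-set argument, as in \citet{Namioka1964}. Given $a$, draw $U$ uniformly from $(0,\pi(a))$. Given $U$, the state $a$ is uniform on $X_U=\{b:\pi(b)>U\}$. The restriction of $\gamma_i$ to
\[
\{b\in X_U:\ \gamma_ib\in X_U,\ \gamma_i^-\gamma_ib=b\}
\]
is injective. Extend it to a permutation of $X_U$. Since $\Gamma$ is free, these permutations define an action of $\Gamma$ on $X_U$.

By (i), with probability tending to one, $\gamma_{w'}a\in X_U$ for every prefix $w'$ of $w$. By (ii), this action then sends $a$ to $\gamma_wa$ under $w$, with probability tending to one. By (iii), the stabiliser of $a$ converges in law to $\mu$. Its law is a mixture of laws of stabilisers of uniform points in finite $\Gamma$-sets, so $\mu$ is co-sofic.
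\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rev}]
Part (a) follows from Lemma~\ref{lem:sofic} and Fact 2.

Suppose that the algorithm in (b) exists. We can then list all inequalities $\EE\phi\le v$, with $\phi$ and $v$ rational, for which $v>\sup_{\mathcal R}\EE\phi$. Since $\mathcal R$ is closed and convex, these inequalities characterise it. Substituting $P_\mu$ turns each of them into a rational linear inequality in the cylinder probabilities of $\mu$. Add to the list the linear conditions saying that a random subset of $\Gamma$ is a subgroup and that its law is conjugation invariant. By Lemma~\ref{lem:sofic}, the whole list characterises the co-sofic laws.

We now argue as \citet{BCLV2024} do. Maximising the mean of a test under the first $m$ constraints is a finite linear programme. By compactness, its value decreases to the sofic value as $m\to\infty$. Enumerating finite actions gives a sequence that increases to the sofic value. Running both procedures until they are close approximates the sofic value, which contradicts Fact 2. This proves (b).

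Finally, suppose that $K_{\rm rev}(T,1/T)\le h(T)$ for a computable $h$. Given $\phi$ and $\eps$, choose $T$ so large that $\phi$ depends only on $z_{0:T}$ and $(\max\phi-\min\phi)/T<\eps/2$. Then $\sup_{\mathcal R}\EE\phi$ is within $\eps/2$ of the maximum of $\EE\phi$ over reversible pairs $(\vartheta,Q)$ with $h(T)$ states. That is the maximum of an explicit polynomial over a compact semi-algebraic set, and Tarski's decision procedure approximates it to any precision. This contradicts (b), and proves (c).
\end{proof}

\section{Discussion and open problems}

\citet{Chopin2008} stressed that a Bayesian re-parametrisation has more freedom than a Frequentist one. Theorem~\ref{th:size} measures what this freedom is worth in the worst case. Its upper bound uses one parameter value, while its lower bound holds for every prior. When $\eps\le T^{-2}$, the choice of a prior therefore saves at most a constant factor in $\log K$.

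The theorem also separates two meanings of `the number of states'. The count $m_T$ of states that have appeared is at most $T+1$. A standard model that reproduces the law of the same labels may need exponentially many, almost all of which are never visited. Theorem~\ref{th:rev} adds that truncation to finitely many states is not always compatible with reversibility. The chain in part (a) can be approximated by standard models, but only by non-reversible ones.

These results have three limitations. First, for fixed $\eps$ we have only placed $\log K(T,\eps)$ between the orders $\sqrt T$ and $T\log T$, and the true order remains open. Second, the lower bounds are worst-case statements about the latent labels. A particular prior may be much easier to truncate, and so may the marginal law of noisy observations. Third, Theorem~\ref{th:rev}(a) rests on Fact 2, and our proof does not exhibit the chain. It would be interesting to find an example given by a simple predictive rule.

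\end{document}
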